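# Block Sparsity Pattern Recovery at Fixed SNR: The Sharp Threshold over All Power-Constrained Sampling Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal with $k_0$ nonzero blocks of size $d$, out of $L$ blocks, lies in a subspace of dimension $k=k_0d$. Wimalajeewa, Eldar and Varshney gave conditions for identifying this subspace from noisy linear samples, all of which require more than $k$ samples. We determine how far this number can be lowered by choosing the sampling operator. We allow every nonadaptive random operator that is independent of the signal and has no more average power than a standard Gaussian matrix. The minimum block signal-to-noise ratio (SNR) is fixed, $k_0\to\infty$, $L\ge 2k_0$, and $\log L/\log k_0$ has a finite limit. For every fixed $d$, and for $d\to\infty$, we find the sharp threshold $m^*k_0$ for exact recovery with vanishing error probability. When $d\ge3$ and $L\le k_0^{3/2}$, it is three samples per active block, whatever the block size. When $d\to\infty$, $m^*$ is the limit of $\max\{3,\,2\log L/\log k_0\}$. The lower bound holds for all such operators and all decoders. It is attained by randomly precoded Gaussian projections with an exhaustive-search decoder.

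***Index terms*—** Union of subspaces, subspace recovery, block sparsity, sampling operator design, information theoretic limits

## I. Introduction

Block sparsity is a basic example of a union of subspaces. Reconstruction of block sparse signals is well understood [2]–[4], and it needs at least as many samples as there are nonzero coefficients. In applications such as spectrum sensing, however, one only wants to know which blocks are active.

Wimalajeewa, Eldar and Varshney [1] isolated this problem of subspace recovery. They bounded the error probability of maximum likelihood (ML) decoding for a given sampling operator, and asked how many samples block structure saves. Their conditions have the form $M>k+(\text{excess})$, and the saving they find concerns the excess. The term $k$ is tied to their assumption that the operator is one-to-one on the union.

Subspace recovery does not need this assumption. Without noise, one random combination of the coefficients of a block shows whether the block is active, an idea due to Mishali and Eldar [10]. With noise, this combination is occasionally too small to detect, and a single missed block is an error. Sketching methods avoid this by keeping logarithmically many combinations per block [11], [12]. Each combination that is kept is one more unknown that interferes with the other blocks.

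In this paper, we resolve this tradeoff, including the constant, at fixed SNR and with $L$ polynomial in $k_0$. The optimal operators treat a block in one of two ways. They keep two strong combinations and one very weak one, or they keep the whole block with one combination much stronger than the others. Our main result is that no operator of the same power does better. We are not aware of an earlier sharp threshold over all operators for blocks of size $d\ge2$.

Section II states the problem and the main result. Section III constructs the operators, and Section IV proves the lower bound. Section V compares the result with earlier work, and Section VI evaluates the threshold numerically. The longer proofs are in the appendices.

We write $n=k_0$ in the proofs. Logarithms are natural unless a base is shown. The eigenvalues of a symmetric matrix are $\lambda_1\ge\lambda_2\ge\cdots$, and $\preceq$ is the semidefinite order. Entropy, differential entropy and mutual information are $H$, $h$ and $I(\cdot\,;\cdot)$. The Gaussian tail function is $Q$.

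## II. Problem Formulation

### A. Structured union of subspaces

Let $N=Ld$, and let $V$ be an $N\times N$ orthonormal matrix. The signal is $Vc$, where $c$ consists of blocks $c_1,\dots,c_L\in\mathbb R^d$. Its block support $\mathcal U=\{j:c_j\ne0\}$ has $k_0$ elements and determines its subspace.

We normalize the noise variance to one. The class $\mathcal C$ consists of all such $c$ whose minimum nonzero block SNR is at least $\beta$, that is, $\|c_j\|^2\ge\beta$ for $j\in\mathcal U$. The block norms have no upper bound.

### B. Observation model

The samples are
$$y=AVc+w=\sum_{j=1}^L B[j]c_j+w,\qquad w\sim\mathcal N(0,I_M),$$
where $B=AV$ has column blocks $B[j]$. The operator $A$ is any random $M\times N$ matrix that is independent of $(c,w)$ and satisfies
$$\mathbb E\|A\|_F^2\le MN. \tag{1}$$
The Gaussian matrices of [1] meet (1) with equality.

### C. Subspace recovery with an optimal operator

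A *scheme* is an operator together with a decoder, which knows the operator and the randomness used to draw it. Its error probability is
$$P_e=\sup_{c\in\mathcal C}\Pr(\hat{\mathcal U}\ne\mathcal U).$$
The probability is over the operator and the noise. Throughout, $\beta>0$ is fixed and
$$k_0\to\infty,\qquad L\ge2k_0,\qquad \frac{2\log(L/k_0)}{\log k_0}\to\gamma\in[0,\infty). \tag{2}$$
The block size is either fixed or tends to infinity at any rate. We write $d=\infty$ for the second case.

For $m>\min\{d,3\}$, let $\phi_d(m)=1$ if $m\ge d$, and $\phi_d(m)=(m-3)/(d-3)$ otherwise. In particular $\phi_\infty=0$. Define
$$f(m,\phi)=\log\frac{m-2+2\phi}{m-2+\phi}+\frac{1-\phi}{m-2+2\phi} \tag{3}$$
and
$$m^*(d,\gamma)=\inf\big\{m>\min\{d,3\}:\ \gamma f(m,\phi_d(m))\le1\big\}. \tag{4}$$
The function $f$ decreases in both arguments (see Appendix A).

**Theorem 1.** *Assume (1) and (2), with $\beta$ fixed.*

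1. *If $m>m^*(d,\gamma)$, there are schemes with $M\le mk_0$ and $P_e\to0$.*
2. *If $m<m^*(d,\gamma)$, every sequence of schemes with $M\le mk_0$ has $\liminf P_e>0$.*

Since $f(m,0)=1/(m-2)$ and $f(m,1)=\log\frac m{m-1}$, the following cases are explicit.

**Corollary 1.** *Under the assumptions of Theorem 1:*

1. *If $d\ge2$ and $\gamma\le1$, then $m^*=\min\{d,3\}$.*
2. *For every $d$, $m^*\le\max\{3,2+\gamma\}$, with equality for $d=\infty$.*
3. *If $d\le3$ and $\gamma>0$, then $m^*=\max\{d,\,(1-e^{-1/\gamma})^{-1}\}$.*

The number three has a simple explanation. If two combinations of a block are sampled, its received energy is of order $k_0\chi^2_2$. The smallest of $k_0$ such energies is of order one, so some block is lost in the noise. A third combination prevents this even when it is very weak, but it occupies a dimension.

## III. Operators That Attain the Threshold

### A. Level profiles

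Informally, a direction of a block has *level* $s$ if it is received with energy $n^s$ relative to the noise and interference.

**Definition 1.** A *profile* is a random type, *full* or *reduced*, together with finitely many random levels $1\ge s_1\ge s_2\ge\dots\ge0$, such that $\sum_is_i\ge2$ whenever the type is reduced. Let $\phi=\Pr(\text{full})$. The profile is *$m$-feasible* if
$$d\phi+3(1-\phi)\le m \tag{5}$$
and
$$\mathbb E\sum_i\min\{s_i,s\}+\gamma\Pr(s_1\le s)\le ms,\qquad 0\le s\le1. \tag{6}$$

Condition (6) then holds for all $s\ge0$. Condition (5) counts dimensions. Condition (6) says that the part of the samples below level $s$ must carry the low-order digits of all coefficients, as well as the locations of all blocks that lie below level $s$.

**Lemma 1.** *Let $d$ be fixed and $m>\min\{d,3\}$. An $m$-feasible profile exists if and only if $\gamma f(m,\phi_d(m))\le1$. In that case there is one whose levels are $(\sigma,0,\dots,0)\in[0,1]^d$ for the full type, with $\sigma$ random, and $(1,1,0)$ for the reduced type.*

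*Proof:* See Appendix A. ∎

### B. Sampling via precoded random projections

Fix a profile of the form given in Lemma 1, and a small $\eta>0$. For each block $j$, independently draw a type and levels, and set
$$D_j=\operatorname{diag}\big(n^{(1-\eta)(s_i-1)/2}\big)_i\;O_j .$$
For the full type, $O_j$ is a uniformly random $d\times d$ orthogonal matrix. For the reduced type, $O_j$ is $3\times d$ with independent $\mathcal N(0,1/3)$ entries.

Pad $D_j$ with zero rows to $r$ rows, where $r=3$ if $\phi=0$ and $r=\max\{d,3\}$ otherwise. Finally let
$$B[j]=G_jD_j,$$
where the $G_j$ are independent $M\times r$ standard Gaussian matrices. Since $\mathbb E\|D_j\|_F^2\le d$, constraint (1) holds.

**Theorem 2.** *If this profile is $m$-feasible and $m'>m$, then for small enough $\eta$ the operator above admits a decoder with $M\le m'n$ and $P_e\to0$. When $\phi=0$, this holds for any sequence of block sizes.*

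*Proof:* See Appendix B. ∎

Lemma 1 and Theorem 2 prove part 1 of Theorem 1 for fixed $d$. For $d=\infty$, use only the reduced type. This profile is $m$-feasible for $m\ge\max\{3,2+\gamma\}$.

## IV. Lower Bound with Arbitrary Sampling Operators

Let $d$ be fixed, and suppose that some schemes have $M\le mn$ and $P_e\to0$, possibly along a subsequence. We extract an $m$-feasible profile from them.

Fix $0<\epsilon<1/10$, and put $\ell=\lfloor\epsilon n\rfloor$ and $t=n-3\ell$. Constants in $O(\epsilon)$ depend only on $d,m,\beta,\gamma$. Other asymptotic notation refers to $n\to\infty$ with $\epsilon$ fixed.

### A. A prior on the signal

Let $J_1,\dots,J_L$ be a uniformly random ordering of the blocks, and let $\mathcal U=\{J_1,\dots,J_n\}$. Set $c_{J_j}=\sqrt\beta\,x_j$ for $j\le n$, with the $x_j$ independent of each other and of the ordering:

- For $j\le n-\ell$, let $x_j=\pm\kappa e_1+\xi_j$. The sign is uniform, $\kappa=1+2\sqrt{\log n}$, and $\xi_j\sim\mathcal N(0,I_d)$.
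- For $j>n-\ell$, let $x_j$ be standard Gaussian conditioned on $\|x_j\|\ge1$.

Then $c\in\mathcal C$ with probability at least $1-2/n$. By (1) and Markov's inequality, we can fix a realization of the scheme with $\|B\|_F^2\le2MN$ whose error probability under this prior tends to zero.

Write
$$X_j=\sqrt\beta\,B[J_j],\qquad S_j=\sum_{i\le j}X_iX_i^T,\qquad \Sigma_j=I+S_j .$$
With $C_0=2\beta md$ and $C_1=3+\gamma/2$, for large $n$ we have
$$\mathbb E\|X_j\|_F^2\le C_0n,\qquad 1+\|X_j\|_F^2\le n^{C_1}. \tag{7}$$

### B. Blocks that can be lost in the interference

Call a block $X$ *$C$-vulnerable relative to $\Gamma$* if $K=X^T\Gamma^{-1}X$ satisfies $\lambda_d(K)\le C$ and $\det(I+K)\le Cn^2$. This property is preserved when $\Gamma$ increases.

**Lemma 2.** *For every fixed $C$, the probability that $X_{n-\ell+1}$ is $C$-vulnerable relative to $\Sigma_{n-\ell}$ tends to zero.*

*Proof:* See Appendix C. ∎

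By exchangeability and monotonicity, the same holds for $X_{t+1}$ relative to $\Sigma_t$. Let $K=X_{t+1}^T\Sigma_t^{-1}X_{t+1}$. Call the block *full* if $\lambda_d(K)>1/\epsilon$ and *reduced* otherwise, and let $\phi=\Pr(\text{full})$.

By (7), $\lambda_1(K)\le C_0n/\epsilon$ with probability at least $1-\epsilon$. On this event, a reduced block with at most two eigenvalues above $1/\epsilon$ is $C$-vulnerable for a constant $C=C(\epsilon)$. Hence, outside an event of probability $\epsilon+o(1)$, a reduced block has at least three eigenvalues above $1/\epsilon$.

Each such eigenvalue contributes at least $1/(1+\epsilon)$ to $\operatorname{tr}K(I+K)^{-1}$. On the other hand, exchangeability gives
$$\mathbb E\operatorname{tr}K(I+K)^{-1}=\mathbb E\operatorname{tr}X_{t+1}^T\Sigma_{t+1}^{-1}X_{t+1}\le\frac M{t+1}.$$
Therefore
$$d\phi+3(1-\phi)\le m+O(\epsilon)+o(1). \tag{8}$$
This proves part 2 of Theorem 1 for fixed $d$ and $\gamma=0$. From now on, let $\gamma>0$.

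### C. An interference floor that reveals little about the support

To obtain (6), we would like to measure levels against the interference from the other active blocks. That interference depends on the unknown support, so it cannot serve as side information. The next lemma replaces it by a matrix $\Pi$ that reveals only $O(n)$ nats, whereas the support has entropy of order $n\log n$.

Define $\rho(X,\Gamma)=1+\operatorname{tr}X^T\Gamma^{-1}X$. Given a matrix $\Pi\succeq I$, put
$$s_i=\log_n\Big(1+\lambda_i\big(X_{t+1}^T(\Pi+S_t)^{-1}X_{t+1}\big)\Big),\qquad \tau=\log_n\rho(X_{t+1},\Pi).$$

**Lemma 3.** *There are auxiliary random blocks $\mathcal Y$, independent of the signal and the noise, a list of weights $\omega$, and a matrix $\Pi=\Pi(\mathcal Y,\omega)$ with $I\preceq\Pi\preceq n^{O(1)}I$, such that for large $n$:*

1. *$\omega$ takes $e^{O(n)}$ values, and it is a function of $\mathcal Y$ and the set $\{J_1,\dots,J_{n-2\ell}\}$.*
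2. *$\Pi\preceq n^{o(1)}\Sigma_{n-\ell}$ with probability $1-o(1)$.*
3. *$\Pr(\tau>s_1+3\epsilon)\le2\epsilon$.*
4. *$\Pr\big(X_{t+1}\text{ is reduced and }\sum_is_i<2-\epsilon\big)\to0$.*

*Proof:* See Appendix D. ∎

**Lemma 4.** *For this $\Pi$, uniformly in $0\le s\le3$,*
$$\mathbb E\sum_i\min\{s_i,s\}+\gamma\Pr(\tau\le s)\le ms+O(\epsilon)+o(1).$$

*Proof:* See Appendix E. ∎

### D. Proof of part 2 of Theorem 1

Apply Lemma 4 at $s+3\epsilon$ and use part 3 of Lemma 3. For $0\le s\le2$, this gives
$$\mathbb E\sum_i\min\{s_i,s\}+\gamma\Pr(s_1\le s)\le ms+O(\epsilon)+o(1). \tag{9}$$

The levels lie in $[0,C_1]$. Take a subsequential weak limit of the joint law of the type and the levels, first as $n\to\infty$ and then as $\epsilon\to0$. The limit has the following properties:

- By (7) and Markov's inequality, $s_1\le1$ almost surely.
- By part 4 of Lemma 3, $\sum_is_i\ge2$ for the reduced type.
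- By (8), condition (5) holds.
- By (9), condition (6) holds at continuity points, and hence everywhere by right continuity.

The limit is thus an $m$-feasible profile, and (5) gives $m\ge\min\{d,3\}$. The profile is also $m'$-feasible for every $m'>m$, so Lemma 1 gives $m\ge m^*(d,\gamma)$.

Finally, let $d\to\infty$ and fix $d_0$. In each block, keep the $d_0$ columns of $B$ with the smallest expected squared norms. Signals supported on these coordinates form an instance with block size $d_0$ that satisfies (1). Hence $m\ge m^*(d_0,\gamma)$. By (4), this tends to $\max\{3,2+\gamma\}$ as $d_0\to\infty$. ∎

**Remark 1.** Under the prior, all active block energies lie between $\beta$ and $O(\beta\log n)$ with high probability. The lower bound therefore does not depend on signals with a large dynamic range.

## V. Comparison with Existing Results

### A. Existing results for subspace recovery

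The conditions of [1] contain the term $k=k_0d$. For Gaussian sampling, a better decoder cannot remove it. This follows from the usual entropy argument (compare [6], [9]).

**Proposition 1.** *Assume (2) with $\gamma>0$, and let $d$ and $\beta$ be fixed. If $A$ has independent $\mathcal N(0,1)$ entries, $M\le mk_0$ and $P_e\to0$, then $m\ge d+\gamma$.*

*Proof:* Use the prior of Section IV-A with $\ell=0$. Bounding the entropy of $y$ through its variance, Fano's inequality gives
$$2n\log(L/n)\le M\log n-\mathbb E\log\det\Sigma_n+o(n\log n).$$
Here $\Sigma_n=I+\beta GG^T$, with $G$ an $M\times dn$ standard Gaussian matrix. Bartlett's decomposition gives $\mathbb E\log\det\Sigma_n\ge\min\{M,dn\}\log n-O(n)$. Hence $\gamma\le\max\{m-d,0\}$. ∎

For $\gamma>0$, Gaussian sampling thus loses a factor of at least $(d+\gamma)/\max\{3,2+\gamma\}$, which is unbounded in $d$. In the other direction, when $d\le3$ no operator can lower the term $k$ to first order.

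Theorem 1 also answers the question in [1] about the gain from block structure. For fixed $d$, standard sparsity with $k_0d$ nonzero entries has threshold $d\,m^*(1,\gamma)k_0$. Since $m^*(1,\gamma)\ge\max\{1,\gamma\}$, block structure divides the *total* number of samples by a factor between $d/3$ and $d$.

Reboredo *et al.* [14] study designed measurements for classifying low-rank Gaussian signals. As the noise vanishes, they show that $\min\{T-1,k+1\}$ samples suffice for $T$ generic subspaces. This stays above $k$ when the subspaces are numerous.

### B. Existing results for support recovery

For $d=1$, Gaussian sampling is analyzed in [5]–[7]. At fixed SNR, Rahnama Rad [7] obtains the order $\max\{k,\,k\log(N/k)/\log k\}$. Jin, Kim and Rao [8] find a sharp constant over all matrices when $k$ and the nonzero values are fixed. Reeves and Gastpar [9] give lower bounds for approximate recovery with arbitrary matrices under a constraint of the form (1). These works do not treat the choice of which directions of a block to sample.

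### C. Origin of the techniques

Random reduction of each block appears in [10]–[12], so independence of $d$ up to logarithmic factors is not new. Unequal received powers were used for support recovery by Fletcher, Rangan and Goyal [13]. Lemma 2 is an outage calculation in the spirit of [15]. Our decoder is of minimum description length type, as in [16]. The exchangeability bound on leverage scores used in (8) and Appendix D is the argument of [17].

## VI. Numerical Results

The table evaluates (4). Each entry is the number of samples per active block, with the Gaussian lower bound of Proposition 1 in parentheses. These are asymptotic thresholds and not simulation results.

| | $d=2$ | $d=3$ | $d=4$ | $d=8$ | $d=\infty$ |
|---|---|---|---|---|---|
| $L=k_0^{3/2}$ ($\gamma=1$) | 2 (3) | 3 (4) | 3 (5) | 3 (9) | 3 |
| $L=k_0^{2}$ ($\gamma=2$) | 2.54 (4) | 3 (5) | 3.36 (6) | 3.72 (10) | 4 |
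| $L=k_0^{3}$ ($\gamma=4$) | 4.52 (6) | 4.52 (7) | 4.52 (8) | 5.22 (12) | 6 |

When $3<m^*<d<\infty$, the optimal operator of Section III mixes the two types of block.

## VII. Conclusion

We found the sharp threshold for block sparsity pattern recovery over all power-constrained nonadaptive operators, at fixed SNR and with $L$ polynomial in $k_0$. The number of samples per active block stays bounded as the block size grows.

The guarantee is for each fixed signal, with the operator drawn independently of it. Below the threshold we show that the error probability stays away from zero, but not that it tends to one. The decoder uses exhaustive search, and we leave open whether the threshold can be reached in polynomial time.

## Appendix A: Proof of Lemma 1

Put $\mu=m-2(1-\phi)$. Condition (5) and $m>\min\{d,3\}$ imply $\mu>\phi$. We have
$$f=\log\frac\mu{\mu-\phi}+\frac{1-\phi}\mu,\qquad \frac{\partial f}{\partial\phi}=-\frac{\phi}{\mu(\mu-\phi)}-\frac{2(1-\phi)}{\mu^2}<0,$$
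and $f$ also decreases in $m$. The largest $\phi$ allowed by (5) is $\phi_d(m)$. It therefore suffices to show, for a given $\phi$ satisfying (5), that (6) can be met exactly when $\gamma f(m,\phi)\le1$.

For $\gamma=0$, take $\sigma=0$. For $\gamma>0$, define
$$v_0=\gamma\log\frac\mu{\mu-\phi},\qquad F(s)=\Pr(\text{full},\,s_1\le s),\qquad \Psi(s)=\int_0^s(\phi-F).$$
Then $\Psi(s)=\mathbb E[\min\{s_1,s\};\text{full}]$, and $\gamma f\le1$ is equivalent to
$$\mu v_0+\gamma(1-\phi)\le\mu. \tag{10}$$

*Sufficiency.* By (10), $v_0\le1$. Choose the law of $\sigma$ so that $F(s)=(\mu-\phi)(e^{s/\gamma}-1)$ on $[0,v_0]$. Then $F(v_0)=\phi$, and differentiation shows that
$$\Psi(s)+\gamma F(s)=\mu\min\{s,v_0\}.$$
For $s<1$, the reduced type adds $2(1-\phi)s$ to the left side of (6), so (6) holds. At $s=1$ it adds $(2+\gamma)(1-\phi)$, and (6) is (10).

*Necessity.* For the reduced type and $s\le1$, we have $\sum_i\min\{s_i,s\}\ge s\sum_is_i\ge2s$. With $g(s)=\mu s-\Psi(s)$, condition (6) gives $\gamma F\le g$ on $[0,1]$ and $g(1)\ge\gamma$. Hence
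$$g'=\mu-\phi+F\le\min\{\mu,\ \mu-\phi+g/\gamma\}.$$
By Gronwall's inequality, $g(s)\le\gamma(\mu-\phi)(e^{s/\gamma}-1)$. This bound equals $\gamma\phi$ at $s=v_0$, so $v_0>1$ would give $g(1)<\gamma$. Thus $v_0\le1$, and
$$\gamma\le g(1)\le\gamma\phi+\mu(1-v_0),$$
which is (10). ∎

## Appendix B: Proof of Theorem 2

Let $u_j=\sqrt n\,D_jc_j$ and $G=[G_1|\cdots|G_L]$, so that $y=Gu/\sqrt n+w$. The vector $u$ is independent of $G$. Put
$$m_1=m\frac{1+\eta}{1-\eta}+2\eta.$$
We split the samples into groups of $M_1=\lceil(m_1+\eta)n\rceil$ and $M_2=\lceil\eta n\rceil$. Their total is at most $m'n$ for small $\eta$ and large $n$. All estimates below are uniform over $c\in\mathcal C$.

Consider the scales $\Delta=2^in^{\eta/16}$, $i\ge0$. At a given scale, define
$$[x]=\min\{1+|x|,\Delta\},\qquad \psi_\Delta(u_j)=\sum_{i=1}^r\log[u_{ji}]+\log\Big(1+\frac Lne^{-\|u_j\|^2/2\Delta^2}\Big).$$

**Step 1: The precoded signal.** We claim that with probability $1-o(1)$,
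$$\min_{j\in\mathcal U}\|u_j\|^2\ge n^{\eta/4},\qquad \sum_{j\in\mathcal U}\psi_\Delta(u_j)\le m_1n\log\Delta\ \text{ at all scales}. \tag{11}$$

For $j\in\mathcal U$, write $\|c_j\|^2=\beta n^{a-\eta}$ with $a\ge\eta$. The unpadded coordinates of $u_j$ are
$$u_{ji}=\sqrt\beta\,n^{(a+(1-\eta)s_i)/2}g_i,$$
where $g$ is uniform on the unit sphere for the full type and $\mathcal N(0,I_3/3)$ for the reduced type.

A full block always has $\|u_j\|^2\ge\beta n^\eta$. For a reduced block, bounding the Gaussian density by its maximum gives
$$\Pr(\|u_j\|^2<n^{\eta/4})=O(n^{3\eta/8-1-\eta/2})=o(1/n).$$
This proves the first claim.

Now write $\Delta=n^{s/2}$, so that $s\ge\eta/8$, and put $s'=(1+\eta)s$. The last term of $\psi_\Delta$ is always at most $(\gamma/2+o(1))\log n$. If $a+(1-\eta)s_1>s'$, then $\|u_j\|^2/\Delta^2\ge\beta n^{\eta^2/8}g_1^2$, so this term is at most $\log2$ with probability $1-o(1)$. Therefore
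$$\frac{2\,\mathbb E\psi_\Delta(u_j)}{\log n}\le\mathbb E\sum_i\min\{a+(1-\eta)s_i,s'\}+\gamma\Pr\big(a+(1-\eta)s_1\le s'\big)+o(1).$$

By (5), the expected number of levels is at most $m$. If $s'<a$, the right side is thus at most $ms'+o(1)$. Otherwise, apply (6) at $v=(s'-a)/(1-\eta)$ to bound it by
$$ma+mv+o(1)\le\frac{ms'}{1-\eta}+o(1).$$
In both cases, $\mathbb E\psi_\Delta(u_j)\le(m_1-\eta)\log\Delta$ for large $n$.

The summands in (11) are independent and lie in $[0,O(\log\Delta)]$. By Chebyshev's inequality, each scale fails with probability $O(1/n)$. Only $O(\log n)$ scales satisfy $\Delta^\eta\le1+L/n$.

At every larger scale, $\psi_\Delta(u_j)\le(r_j+\eta)\log\Delta$, where $r_j$ is the number of levels of block $j$. Since $\sum_{j\in\mathcal U}r_j\le(m+\eta)n$ with probability $1-o(1)$, the claim follows. We now condition on (11).

**Step 2: Counting competitors.** Let $\mathcal Z$ be the set of integer vectors in $\mathbb R^{rL}$ with at most $n$ nonzero blocks. Define the description length
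$$\operatorname{len}(z)=\sum_{j,i}\log(1+|z_{ji}|).$$
Let $N(\Delta)$ count the $z\in\mathcal Z$ with $\operatorname{len}(z)\le\operatorname{len}(u)+rn$ and $\|z-u\|^2\le n\Delta^2$.

The function $(1+|x|)/[x]$ is at least one and is $\Delta^{-1}$-Lipschitz. Also $(1+v)e^{-v^2}\le2e^{-v^2/2}$. Hence, for real $x$ and $z$,
$$\frac{1+|x|}{1+|z|}\,e^{-(x-z)^2/\Delta^2}\le\frac{2[x]}{[z]}\,e^{-(x-z)^2/2\Delta^2}. \tag{12}$$
Since $1/[z]\le 1\{|z|<\Delta\}/(1+|z|)+1/\Delta$, the sum of (12) over integers $z$ is at most $\Xi[x]$. Here $\Xi=C\log\Delta\ge2$ for an absolute constant $C$.

Put $\theta=n/(L\Xi^r)\le1$. Bounding the indicator of each of the three constraints by an exponential gives
$$N(\Delta)\le e^{(r+1)n}\theta^{-n}\prod_{j=1}^L\ \sum_{z_j\in\mathbb Z^r}\theta^{1\{z_j\ne0\}}\prod_i\frac{1+|u_{ji}|}{1+|z_{ji}|}e^{-(u_{ji}-z_{ji})^2/\Delta^2}.$$
Each inactive block contributes at most $1+n/L$. Assign one factor $\theta^{-1}$ to each active block. Separating the term $z_j=0$ and using (12), an active block contributes at most
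$$\Big(\Xi^r+2^r\theta^{-1}e^{-\|u_j\|^2/2\Delta^2}\Big)\prod_i[u_{ji}]\le\Xi^{2r}e^{\psi_\Delta(u_j)}.$$
Thus, at all scales,
$$\log N(\Delta)\le m_1n\log\Delta+O(n\log\log\Delta). \tag{13}$$

**Step 3: A coarse estimate.** Using the first $M_1$ samples, call $z\in\mathcal Z$ *consistent* if
$$\|y-Gz/\sqrt n\|^2\le2(1+r)M_1.$$
Let $\hat u$ be a consistent vector of least description length.

For fixed $z$, the residual has law $\mathcal N(0,(1+\|z-u\|^2/n)I)$. The coordinatewise rounding of $u$ is therefore consistent with probability $1-o(1)$. In that case $\operatorname{len}(\hat u)\le\operatorname{len}(u)+rn$.

Recall that $\Pr(\chi^2_M\le xM)\le(ex)^{M/2}$. So a given $z$ with $\|z-u\|^2>n\Delta^2/4$ is consistent with probability at most $(8e(1+r)/\Delta^2)^{M_1/2}$. By (13), the probability that some such $z$ counted by $N(\Delta)$ is consistent is at most $\Delta^{-\eta n/2}$ for large $n$. Summing over the scales gives
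$$\|\hat u-u\|^2\le n^{1+\eta/8}$$
with probability $1-o(1)$.

**Step 4: The exact support.** Let $(G',y')$ be the remaining $M_2$ samples, and form
$$\tilde u=\hat u+\frac{\sqrt n}{M_2}G'^T\big(y'-G'\hat u/\sqrt n\big).$$
Given $\hat u$, each coordinate of $\tilde u-u$ is an average of $M_2$ independent centered variables with subexponential norm $O(n^{1/2+\eta/16})$. Bernstein's inequality and a union bound give
$$\|\tilde u-u\|_\infty=O(n^{\eta/16}\sqrt{\log n})=o(n^{\eta/8})$$
with probability $1-o(1)$. By (11), the $n$ blocks of $\tilde u$ with the largest norms are exactly the active ones.

When $\phi=0$, no estimate above involves $d$. ∎

## Appendix C: Proof of Lemma 2

Suppose that the probability is at least $2\delta>0$ along a subsequence. Condition on $J_1,\dots,J_{n-\ell}$ and write $\Sigma=\Sigma_{n-\ell}$. With probability at least $\delta$, at least a fraction $\delta$ of the remaining blocks are $C$-vulnerable. We work on this event.

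Give every remaining block $b$ an independent vector $\zeta_b$, standard Gaussian conditioned on $\|\zeta_b\|\ge1$. If $b$ is active, set $c_b=\sqrt\beta\,\zeta_b$. This reproduces the prior. Let $K_b=\beta B[b]^T\Sigma^{-1}B[b]$, and call $b$ *faded* if
$$\zeta_b^TK_b\zeta_b\le4C+d.$$

For a vulnerable block, express $\zeta_b$ in an eigenbasis of $K_b$. The block is faded whenever
$$1\le|\zeta_{bd}|\le2\quad\text{and}\quad|\zeta_{bi}|\le(1+\lambda_i(K_b))^{-1/2}\ \text{ for }i<d.$$
This has probability at least $c_d\det(I+K_b)^{-1/2}\ge c_d/(\sqrt C\,n)$, where $c_d>0$ depends only on $d$.

Of the remaining blocks, a uniformly random set of $\ell$ are active, and $L-n\ge n$ are inactive. By Chebyshev's inequality, both groups contain at least $\delta\ell/2$ vulnerable blocks with probability $1-o(1)$. Fading is independent across blocks. Therefore the event $\mathcal E$ that both groups contain a faded block has probability bounded away from zero.

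On $\mathcal E$, exchange a uniformly chosen active faded block with a uniformly chosen inactive faded block. Given the vectors $\zeta_b$, this move is symmetric and keeps the number of active faded blocks fixed. It therefore preserves the law of the support restricted to $\mathcal E$.

Condition also on the signs in $x_1,\dots,x_{n-\ell}$. Before and after the exchange, $y$ is Gaussian with covariance $\Sigma$. The two means differ by at most $2\sqrt{4C+d}$ in the norm $\|\Sigma^{-1/2}\cdot\|$. The two supports are different, so the two error probabilities of any decoder sum to at least $2Q(\sqrt{4C+d})$.

The overall error probability is thus at least $\Pr(\mathcal E)\,Q(\sqrt{4C+d})$. This contradicts the choice of the scheme. ∎

## Appendix D: Proof of Lemma 3

**Construction.** Call $J_1,\dots,J_{n-2\ell}$ the *core*. A *fresh block* is $\sqrt\beta B[b]$, with $b$ uniform on $\{1,\dots,L\}$ and independent of everything else.

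Let $R=\lceil C_1/\epsilon^2\rceil$ and $\Pi_0=I$. In round $i+1\le R$, draw $\nu_{i+1}n$ fresh blocks $Y_v$. The integer $\nu_{i+1}$ is chosen below and does not depend on $n$. Set
$$\Pi_{i+1}=\Pi_i+\sum_v\omega(Y_v)Y_vY_v^T,$$
where $\omega(Y)$ is the largest integer power of $n^{-\epsilon}$ that does not exceed $1/\rho(Y,\Pi_i+S_{n-2\ell})$.

By (7), the weights of the first $i$ rounds take at most $e^{E_in}$ values, where
$$E_i=(\nu_1+\dots+\nu_i)\log(2+C_1/\epsilon).$$
They depend on the core only as a set. The matrix $\Pi$ will be one of the $\Pi_i$, so part 1 and the bound $\Pi\preceq n^{O(1)}I$ follow.

**Proof of part 2.** We use the following form of the matrix Chernoff inequality [18, Theorem 1.1], [19, Theorem 2.2]. Consider a finite family of positive semidefinite $M\times M$ matrices with mean $\bar T\succ0$, each of them $\preceq b\bar T$. Draw $p$ members uniformly, with or without replacement. Then their sum lies between $\frac p2\bar T$ and $2p\bar T$, except with probability $2Me^{-p/8b}$.

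Condition on the core and the first $i$ rounds. Put $\Gamma=\Pi_i+S_{n-2\ell}$ and
$$T(Y)=\omega(Y)YY^T+n^{-1}(\log n)^2\,\Gamma.$$
Since $\omega(Y)YY^T\preceq\Gamma$, we have $T(Y)\preceq2\Gamma$.

Let $\bar T$ be the mean of $T$ over all blocks, and $\bar T'$ its mean over the blocks outside the core. Both are $\succeq n^{-1}(\log n)^2\Gamma$, so we may take $b=2n/(\log n)^2$ for both families. The core terms sum to at most $2(\log n)^2\Gamma$, and $L\ge2n$. Hence $\bar T\preceq2\bar T'$.

Apply the inequality to the new fresh blocks, and to $X_j$ for $n-2\ell<j\le n-\ell$. With probability $1-o(1)$,
$$\sum_v\omega(Y_v)Y_vY_v^T\preceq4\nu_{i+1}n\,\bar T'\preceq\frac{8\nu_{i+1}n}{\ell}\big(S_{n-\ell}+(\log n)^2\Gamma\big).$$
For large $n$, it follows that $\Pi_{i+1}+S_{n-\ell}\preceq(\log n)^3(\Pi_i+S_{n-\ell})$. Thus $\Pi_R\preceq(\log n)^{3R}\Sigma_{n-\ell}$, which proves part 2.

**A change of measure.** Let $\mathcal G_i$ consist of $J_1,\dots,J_t$ and the blocks and weights of the first $i$ rounds. The indices $J_{t+1},\dots,J_{t+\ell}$ belong to the core, so they are exchangeable given $\mathcal G_i$. Hence
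$$\ell\,H(J_{t+1}\mid\mathcal G_i)\ge H(J_{t+1},\dots,J_{t+\ell}\mid\mathcal G_i)\ge\ell\log(L-n)-E_in.$$
The conditional law of $J_{t+1}$ therefore has expected relative entropy at most $\log2+2E_i/\epsilon$ from the uniform law.

Consider any event determined by $\mathcal G_i$, one block, and independent auxiliary randomness. Let $p$ be its probability when the block is $X_{t+1}$, and $q$ its probability when the block is fresh. By data processing,
$$p\log(1/q)\le2+2E_i/\epsilon. \tag{14}$$

**Proof of part 3.** Put $\Gamma'=\Pi_i+S_t$. Using the blocks of round $i+1$, define
$$\Pi^\circ=I+\sum_v\frac{Y_vY_v^T}{\rho(Y_v,\Gamma')}.$$
Since $\Gamma'\preceq\Pi_i+S_{n-2\ell}$, we have $\Pi_{i+1}\succeq n^{-\epsilon}\Pi^\circ$.

For a block $X$, let $K^\circ=X^T(\Pi^\circ)^{-1}X/\rho(X,\Gamma')$. If $X$ is fresh, it is exchangeable with the $Y_v$ given $\mathcal G_i$. As in the derivation of (8),
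$$\mathbb E\operatorname{tr}K^\circ(I+K^\circ)^{-1}\le\frac{M}{\nu_{i+1}n+1}.$$
This trace exceeds $1/2$ whenever $\operatorname{tr}K^\circ>1$. So the event $\operatorname{tr}K^\circ>1$ has $q\le2m/\nu_{i+1}$.

Since $E_i$ depends only on earlier rounds, we can choose $\nu_{i+1}$ so large that (14) gives $p\le\epsilon$. Then, with probability at least $1-\epsilon$,
$$\rho(X_{t+1},\Pi_{i+1})\le2n^\epsilon\rho(X_{t+1},\Pi_i+S_t). \tag{15}$$

The quantity $\log_n\rho(X_{t+1},\Pi_i+S_t)$ lies in $[0,C_1]$ and is nonincreasing in $i$. For some deterministic $i<R$, its expected decrease from $i$ to $i+1$ is at most $\epsilon^2$. For this $i$, the decrease is at most $\epsilon$ with probability at least $1-\epsilon$.

Set $\Pi=\Pi_{i+1}$. Together with (15), we obtain
$$n^\tau\le2n^{2\epsilon}\rho(X_{t+1},\Pi+S_t)\le2d\,n^{2\epsilon+s_1}$$
with probability at least $1-2\epsilon$. This proves part 3.

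**Proof of part 4.** Consider the event
$$\lambda_d(X^T\Sigma_t^{-1}X)\le1/\epsilon,\qquad \det\big(I+X^T(\Pi+S_t)^{-1}X\big)<n^{2-\epsilon}.$$
It is determined by $\mathcal G_{i+1}$ and $X$. Whenever the bound in part 2 holds and $n$ is large, it implies that $X$ is $(1/\epsilon)$-vulnerable relative to $\Sigma_{n-\ell}$.

Since $\gamma>0$, a fresh block lies outside $\{J_1,\dots,J_{n-\ell}\}$ with probability at least $1-n/L\to1$. It then has the conditional law of $X_{n-\ell+1}$. Lemma 2 gives $q\to0$, and (14) gives $p\to0$. ∎

## Appendix E: Proof of Lemma 4

Write $J=(J_1,\dots,J_{t+1})$ and $S=S_{t+1}$, and let
$$\mathcal R=\{j\le t+1:\ \rho(X_j,\Pi)\le n^s\}.$$
By part 1 of Lemma 3, the blocks $X_1,\dots,X_{t+1}$ are exchangeable jointly with $\Pi$. Hence $\mathbb E|\mathcal R|=(t+1)\Pr(\tau\le s)$.

Let the side information $\mathcal W$ consist of:

- the auxiliary blocks $\mathcal Y$ and the weights $\omega$;
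- the pairs $(J_j,x_j)$ for $t+1<j\le n$;
- the set $\mathcal R$, and the indices $J_j$ for $j\le t+1$ outside $\mathcal R$.

**Lower bound on the information.** Revealing $\omega$ and $\mathcal R$ costs $O(n)$ nats, and each revealed coordinate of $J$ costs at most $\log L$. So
$$H(J\mid\mathcal W)\ge\mathbb E|\mathcal R|\log L-O(n).$$
Fano's inequality gives $H(\mathcal U\mid y)=o(n\log n)$. Given $\mathcal U$ and $\mathcal W$, at most $n^{|\mathcal R|}$ values of $J$ remain. Therefore
$$I(J;y\mid\mathcal W)\ge\mathbb E|\mathcal R|\log(L/n)-o(n\log n). \tag{16}$$

**Upper bound on the information.** Subtracting the revealed blocks leaves $y_0=\sum_{j\le t+1}X_jx_j+w$. Conditioning further on the signs gives
$$h(y_0\mid J,\mathcal W)\ge\tfrac12\mathbb E\log\det\big(2\pi e(I+S)\big).$$
The matrix
$$\Theta=(1+\kappa^2)\Big(n^s\Pi+\sum_{j\le t+1,\ j\notin\mathcal R}X_jX_j^T\Big)$$
is a function of $\mathcal W$. Given $(J,\mathcal W)$, the second moment of $y_0$ is at most $I+(1+\kappa^2)S$. By the definition of $\mathcal R$, it follows that $\mathbb E\,y_0^T\Theta^{-1}y_0\le M+n$.

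Comparison with the density $\mathcal N(0,\Theta)$ now gives
$$h(y_0\mid\mathcal W)\le\tfrac12\mathbb E\log\det(2\pi\Theta)+\tfrac12(M+n).$$
Since $\kappa^2=O(\log n)$, we obtain
$$2I(J;y\mid\mathcal W)\le\mathbb E\log\det(n^s\Pi+S)-\mathbb E\log\det(I+S)+o(n\log n). \tag{17}$$

By part 2 of Lemma 3,
$$\mathbb E\log\det(\Pi+S)\le\mathbb E\log\det\Sigma_{n-\ell}+o(n\log n).$$
The exceptional event is harmless because all log-determinants are $O(n\log n)$. By (7), removing the at most $2\ell$ blocks with $t+1<j\le n-\ell$ lowers the right side by at most $2\ell d\log(1+C_0n)$. We may therefore replace $I+S$ by $\Pi+S$ in (17), at a cost of $O(\epsilon)\,n\log n$.

**Reduction to single blocks.** Let $Z=[X_1|\cdots|X_{t+1}]$ and $P=(I+Z^T\Pi^{-1}Z)^{-1}$. Sylvester's determinant identity and Fischer's inequality give
$$\log\frac{\det(n^s\Pi+S)}{\det(\Pi+S)}=Ms\log n+\log\det\big(P+n^{-s}(I-P)\big)\le Ms\log n+\sum_{j\le t+1}\log\det(P_{jj}+n^{-s}I).$$
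By the Schur complement formula, the diagonal blocks are
$$P_{jj}=\big(I+X_j^T(\Pi+S-X_jX_j^T)^{-1}X_j\big)^{-1}.$$
By exchangeability, each term of the sum has expectation
$$\mathbb E\sum_i\log(n^{-s_i}+n^{-s})\le d\log2-\log n\cdot\mathbb E\sum_i\min\{s_i,s\}.$$

Combine this with (16) and (17), and divide by $(t+1)\log n$. Since $2\log(L/n)/\log n\to\gamma$ and $M/(t+1)\le m+O(\epsilon)$, the lemma follows. ∎

## References

[1] T. Wimalajeewa, Y. C. Eldar, and P. K. Varshney, "Subspace recovery from structured union of subspaces," arXiv:1304.6281, 2013.

[2] Y. C. Eldar and M. Mishali, "Robust recovery of signals from a structured union of subspaces," *IEEE Trans. Inf. Theory*, vol. 55, no. 11, 2009.

[3] M. Stojnic, F. Parvaresh, and B. Hassibi, "On the reconstruction of block-sparse signals with an optimal number of measurements," arXiv:0804.0041, 2008.

[4] R. G. Baraniuk, V. Cevher, M. F. Duarte, and C. Hegde, "Model-based compressive sensing," *IEEE Trans. Inf. Theory*, vol. 56, no. 4, 2010.

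[5] M. J. Wainwright, "Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting," *IEEE Trans. Inf. Theory*, vol. 55, no. 12, 2009.

[6] W. Wang, M. J. Wainwright, and K. Ramchandran, "Information-theoretic limits on sparse signal recovery: Dense versus sparse measurement matrices," *IEEE Trans. Inf. Theory*, vol. 56, no. 6, 2010.

[7] K. Rahnama Rad, "Sharp sufficient conditions on exact sparsity pattern recovery," arXiv:0910.0456, 2009.

[8] Y. Jin, Y.-H. Kim, and B. D. Rao, "Support recovery of sparse signals," arXiv:1003.0888, 2010.

[9] G. Reeves and M. Gastpar, "Approximate sparsity pattern recovery: Information-theoretic lower bounds," arXiv:1002.4458, 2010.

[10] M. Mishali and Y. C. Eldar, "Reduce and boost: Recovering arbitrary sets of jointly sparse vectors," *IEEE Trans. Signal Process.*, vol. 56, no. 10, 2008.

[11] A. Andoni, K. Do Ba, and P. Indyk, "Block heavy hitters," MIT CSAIL technical report, 2008.

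[12] E. Price, "Efficient sketches for the set query problem," arXiv:1007.1253, 2010.

[13] A. K. Fletcher, S. Rangan, and V. K. Goyal, "On-off random access channels: A compressed sensing framework," arXiv:0903.1022, 2009.

[14] H. Reboredo, F. Renna, R. Calderbank, and M. R. D. Rodrigues, "Bounds on the number of measurements for reliable compressive classification," arXiv:1607.02801, 2016.

[15] L. Zheng and D. N. C. Tse, "Diversity and multiplexing: A fundamental tradeoff in multiple-antenna channels," *IEEE Trans. Inf. Theory*, vol. 49, no. 5, 2003.

[16] S. Jalali, A. Maleki, and R. G. Baraniuk, "Minimum complexity pursuit for universal compressed sensing," *IEEE Trans. Inf. Theory*, vol. 60, no. 4, 2014.

[17] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford, "Uniform sampling for matrix approximation," in *Proc. ITCS*, 2015.

[18] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, no. 4, 2012.

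[19] J. A. Tropp, "Improved analysis of the subsampled randomized Hadamard transform," *Adv. Adapt. Data Anal.*, vol. 3, 2011.
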